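\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{physics}
\usepackage[colorlinks]{hyperref}

\begin{document}

\title{Bounding the gap of quantum-enhanced Markov chains with one matrix element}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum device can supply the moves of a classical Markov chain, but this need not make the chain converge faster. Orfi and Sels [Phys.\ Rev.\ A 110, 052414 (2024)] showed, by a bottleneck analysis, that no unital quantum proposal improves on the scaling of uniform guessing for the marked item problem. Here we obtain their bound, with the same constant and at every temperature, from a single diagonal element of the transition matrix. The proof consists of two one-line estimates of this element. The only outside fact it uses is that a real symmetric matrix has an orthonormal eigenbasis.
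\end{abstract}

\maketitle

\emph{Introduction.}
Thermal sampling is a long-standing target for quantum algorithms, most of which are designed for error-corrected hardware~\cite{szegedy,somma,temme}. For $N$ classical spins with energy $H_c$, the task is to draw a configuration $x$ with probability
\begin{equation}
    \pi(x)\propto e^{-\beta H_c(x)},
\end{equation}
where $\beta=1/T$ is the inverse temperature. Layden \emph{et al.}~\cite{layden} introduced a method suited to noisy hardware, in which a quantum device suggests moves and a classical computer decides whether to take them. Their simulations of small spin glasses pointed to a polynomial speedup.

Orfi and Sels~\cite{orfi} proved that there is no such speedup when $H_c$ has a single marked state. Their argument imports the bottleneck inequality, which bounds the spectral gap by the equilibrium flow across a cut~\cite{levin}. It passes from unitaries to unital channels by writing the latter as affine combinations of unitary channels~\cite{mendl}. Later work on structured problems also builds on the bottleneck inequality~\cite{barriers,hsieh}, and we know of no other proof of the marked item result. Here we give a self-contained proof that looks only at the probability of staying in the marked state.

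\emph{Markov Chain Sampling.}
From a configuration $y$, the chain proposes $x$ with probability $Q(x|y)$ and accepts it with probability $A(x|y)$. Otherwise it stays at $y$. Its transition matrix has unit row sums, and
\begin{equation}
    P(y,x)=Q(x|y)A(x|y)\qquad(x\neq y).
\end{equation}
We allow any acceptance rule that gives detailed balance, $\pi(y)P(y,x)=\pi(x)P(x,y)$, and hence $\pi P=\pi$. The standard choice is the Metropolis-Hastings rule,
\begin{equation}\label{eq:MH}
    A(x|y)=\min\left(1,\frac{\pi(x)Q(y|x)}{\pi(y)Q(x|y)}\right).
\end{equation}
List the eigenvalues $\lambda_j$ of $P$ with multiplicity, starting with $\lambda_1=1$. The figure of merit is the spectral gap $\delta=1-\max_{j\geq2}|\lambda_j|$.

\emph{Quantum Proposals.}
The device prepares $\ket{y}$, applies a channel $C$, and measures every spin, so that
\begin{equation}
    Q(x|y)=\bra{x}C\big(\ketbra{y}\big)\ket{x}.
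\end{equation}
The channel is unital if $C(I)=I$. This holds for every unitary evolution and every random mixture of unitary evolutions. In particular it holds for the quenches $e^{-iHt}$, with $H=H_c+hH_{\rm mix}$, studied in Refs.~\cite{layden,orfi}. The channel may depend on $H_c$ and $\beta$ in any way.

\emph{Marked Item Problem.}
Let $H_c=-\alpha N\ketbra{k}$ with $\alpha>0$, and write
\begin{equation}
    n=2^N-1,\qquad w=e^{-N\beta\alpha}.
\end{equation}
Each of the $n$ unmarked states has probability $w\pi(k)$, so
\begin{equation}\label{eq:weight}
    1-\pi(k)=\frac{nw}{1+nw}.
\end{equation}

The classical benchmark is the uniform proposal $Q=2^{-N}$ with the rule~\eqref{eq:MH}. All unmarked rows of its transition matrix coincide, so the matrix has rank at most two. Its eigenvalues are therefore $1$, $\tr P-1=n(1-w)/2^N$, and zeros. Its gap is $\delta_{\rm u}=(1+nw)/2^N$.

The result to be proved is the following. It is Eqs.~(14) and (16) in the arXiv version of Ref.~\cite{orfi}.

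\medskip
\noindent\textbf{Theorem} (Orfi and Sels)\textbf{.}
\emph{For every $N\geq1$, every $0\leq\beta<\infty$, and every unital proposal,}
\begin{equation}\label{eq:main}
    \delta\leq\frac{1+nw}{n}\sum_{x\neq k}Q(k|x)A(k|x)\leq\frac{1+nw}{n}.
\end{equation}

The last expression equals $(1+1/n)\,\delta_{\rm u}$, so a unital proposal can exceed the classical gap only by an exponentially small fraction. For $T\leq T_c=\alpha/\ln2$ we have $w\leq2^{-N}$, and thus $\delta=O(2^{-N})$. The next two sections contain the whole proof.

\emph{Holding Probability.}
The probability $P(k,k)$ of staying at $k$ is a weighted average of the eigenvalues, in which $\lambda_1=1$ has weight $\pi(k)$. Indeed, the matrix $\sqrt{\pi(x)/\pi(y)}\,P(x,y)$ has the same diagonal and the same eigenvalues as $P$. It is symmetric by detailed balance, and it fixes the unit vector $v_1=\sqrt{\pi}$. Complete $v_1$ to a real orthonormal eigenbasis $\{v_j\}$. Then $P(k,k)=\sum_j\lambda_jv_j(k)^2$ and $\sum_jv_j(k)^2=1$, so
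\begin{equation}\label{eq:lower}
    1-P(k,k)=\sum_{j\geq2}(1-\lambda_j)v_j(k)^2\geq\delta\,\big(1-\pi(k)\big).
\end{equation}
A large gap thus requires the chain to leave $k$ often enough.

\emph{Unital Mixing.}
For a symmetric proposal the obstruction is plain: the rule~\eqref{eq:MH} accepts a move out of $k$ with probability $w$, whatever the quantum dynamics. The same limit holds for every unital proposal. Dividing the $k$th component of $\pi P=\pi$ by $\pi(k)$ gives
\begin{equation}\label{eq:upper}
    1-P(k,k)=w\sum_{x\neq k}P(x,k)\leq w,
\end{equation}
where the inequality holds because $P(x,k)\leq Q(k|x)$ for $x\neq k$, and $\sum_xQ(k|x)=\bra{k}C(I)\ket{k}=1$.

By Eqs.~\eqref{eq:weight}, \eqref{eq:lower} and \eqref{eq:upper},
\begin{equation*}
    \delta\,\frac{nw}{1+nw}\leq w\sum_{x\neq k}Q(k|x)A(k|x)\leq w,
\end{equation*}
which is Eq.~\eqref{eq:main}.\hfill$\square$

\emph{Mixing Time.}
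The absence of a speedup can also be read from Eq.~\eqref{eq:upper} alone, with no eigenvalues. Let $t_{\rm mix}(\epsilon)$ be the least number of steps that brings the chain within total variation distance $\epsilon$ of $\pi$ from every start. After $m$ steps, $P^m(k,k)\geq(1-w)^m\geq1-mw$. Since $P^m$ also preserves $\pi$, the equality in Eq.~\eqref{eq:upper} applies to it, and
\begin{equation}
    \sum_{x\neq k}P^m(x,k)=\frac{1-P^m(k,k)}{w}\leq m.
\end{equation}
Some unmarked start therefore has $P^m(x,k)\leq m/n$, which gives
\begin{equation}
    t_{\rm mix}(\epsilon)\geq(2^N-1)\big(\pi(k)-\epsilon\big).
\end{equation}
For $T\leq T_c$ we have $\pi(k)>1/2$, so $t_{\rm mix}(1/4)\geq(2^N-1)/4$. This is a one-state form of the usual escape argument for slow mixing~\cite{levin}. It needs only $\pi P=\pi$, so it remains true for acceptance rules that preserve $\pi$ but break detailed balance.

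\emph{Conclusion.}
The bound of Orfi and Sels compares two estimates of the probability of leaving the marked state. This probability is at least $\delta(1-\pi(k))$, and unitality makes it at most $w$.

The theorem, and the observation that unitality limits the proposals into $k$, belong to Ref.~\cite{orfi}. The tools are classical. Equation~\eqref{eq:lower} is the Markov chain version of Fiedler's minimum-degree bound on the gap of a graph Laplacian~\cite{fiedler}, and the symmetrization is standard~\cite{levin}. Brown and Jones~\cite{brown} use the rejection probability at a single point to bound convergence rates for continuous targets.

Equation~\eqref{eq:lower} agrees with the bottleneck inequality for the cut that isolates $k$, which is why the constants match. The saving is in the derivation. The standard proof of that inequality starts from the same diagonalization. It then establishes the variational formula for the gap, rewrites the quadratic form as a sum over equilibrium flows, and evaluates it on a test function. Reading off a diagonal element replaces these three steps. The decomposition of unital channels is also unnecessary, as is a separate treatment of unitaries. The solvable example of Ref.~\cite{orfi} plays no part in the proof, and is recovered in Appendix~\ref{app:grover}.

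\onecolumngrid
\appendix
\section{Grover Mixing Example}
\label{app:grover}

Take $N\geq2$, the rule~\eqref{eq:MH}, and $H_{\rm mix}=N\ketbra{s}$, where $\ket{s}$ is the uniform superposition. The plane spanned by $\ket{k}$ and $\ket{s}$ is invariant under $H$. On it, $H$ has trace $2\varphi=N(h-\alpha)$ and determinant $-N^2\alpha h(1-2^{-N})$. Its eigenvalues there are $\varphi\pm N\omega$, where $4\omega^2=(\alpha+h)^2-2^{2-N}\alpha h$. Hence
\begin{equation}
    e^{-iHt}\ket{k}=e^{-i\varphi t}\left[\cos(N\omega t)-i\,\frac{\sin(N\omega t)}{N\omega}\,(H-\varphi)\right]\ket{k}.
\end{equation}
The proposal is symmetric because $H$ is real and symmetric. For $x\neq k$ we have $\bra{x}H\ket{k}=hN/2^N$ and $A(k|x)=1$, so
\begin{equation}
    P(x,k)=q:=\left(\frac{h\sin(N\omega t)}{2^N\omega}\right)^2 .
\end{equation}
The first inequality of Eq.~\eqref{eq:main} now reads $\delta\leq q(1+nw)$. The right side is the expression found in Ref.~\cite{orfi}.

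To see when it is attained, note that by permutation symmetry all transitions between distinct unmarked states have one common probability $r$. On functions that are constant away from $k$, $P$ acts as a two-state chain with jump probabilities $q$ and $nwq$. This gives the eigenvalues $1$ and $1-q(1+nw)$. On functions that vanish at $k$ and sum to zero, $P$ acts as multiplication by $1-q-nr$. These two subspaces span all functions, so $\delta=q(1+nw)$ whenever $|1-q-nr|\leq1-q(1+nw)$.

\end{document}
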